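\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Decentralized Online Upper-Linearizable Optimization for the Worst-Off Agent:\\ Optimal Coefficients and the Cost of Bottleneck Feedback}
\author{Claude}
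\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized upper-linearizable optimization maximizes the average of the agents' objectives. We ask what a network can guarantee when it maximizes their minimum, their Nash welfare, or another inequality-averse welfare function. For non-monotone DR-submodular objectives over down-closed sets, the optimal approximation coefficient is exactly $2\sqrt3-3$. This holds for every number $N\ge2$ of agents and every power mean with exponent at most $4/5$. Over the cube, the optimal coefficient is exactly $1/2$. For the minimum, a projection-free algorithm attains both coefficients with regret $O(T^{1-\theta/2})$, using $O(T^\theta)$ communications and $O(T^{2\theta})$ linear optimization oracle calls. The algorithm needs gradients from agents that are not the worst off at the query point. We show that this is unavoidable: if only the worst-off agents answer each query, exceeding $19/40$ over the cube takes exponentially many queries. As a consequence, unconstrained up-concave maximization is strictly harder than unconstrained DR-submodular maximization.
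\end{abstract}

\section{Introduction}

Many networked systems must agree on one configuration that affects each participant differently. Consider base stations that share a power profile. The utility of each station has diminishing returns, and interference can make it non-monotone. A profile with high average utility may still leave one station without service. An operator therefore often maximizes the smallest utility, or a compromise such as the geometric mean (the Nash welfare). This is required of the configuration actually in use, since alternating between two profiles that each shut out one station does not give continuous service to either.

Existing methods for decentralized online DR-submodular maximization optimize the average of the local objectives \citep{zhu2021,zhang2023,liao2023}. \citet{lu2025} extended them to all upper-linearizable classes. Their algorithm $\mathtt{DROCULO}$ has regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communications and $O(T^{2\theta})$ calls to a linear optimization oracle (LOO). They state their applications for \emph{up-concave} functions, which are concave along nonnegative directions and include all DR-submodular functions.

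This choice of class suggests a question. A minimum of DR-submodular functions need not be DR-submodular, but it is always up-concave. A network could thus treat its worst-off agent's utility as a single up-concave objective. For non-monotone objectives, the standard argument that uses only up-concavity gives the coefficient $1/e$, well below what is known for the average. \emph{Which coefficient can a network guarantee for its worst-off agent, and does it lose anything by treating the minimum as one up-concave function?}

We determine the optimal coefficient exactly, and we show that the answer to the second question is yes, even without constraints. Table~\ref{tbl} summarizes the results.

\begin{table}[ht]
\small
\caption{Optimal coefficients for nonnegative, non-monotone DR-submodular agents}
\label{tbl}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Set & Welfare & Feedback & Reference & Optimal coefficient\\
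\hline
Down-closed & average & per-agent & \citet{chen2026} & $\chi\in[2\sqrt3-3,\,0.47044]$\\
 & inequality-averse & per-agent & Theorems~\ref{thm:alg} and~\ref{thm:opt} & exactly $2\sqrt3-3\approx0.4641$\\
 & minimum & bottleneck & Theorem~\ref{thm:bottle} & at most $25/64\approx0.3906$\\
\hline
Cube & average & per-agent & \citet{niazadeh2020} & exactly $1/2$\\
 & any & per-agent & Theorems~\ref{thm:alg} and~\ref{thm:opt} & exactly $1/2$\\
 & minimum & bottleneck & Theorem~\ref{thm:bottle} & at most $19/40=0.475$\\
\hline
\end{tabular}
\end{center}
{Queries may be placed anywhere in the cube. Per-agent feedback returns values and gradients of all agents. Bottleneck feedback returns them only for the agents that are worst off at the query point. The exact results hold for every $N\ge2$. The bottleneck bounds hold up to any $\varepsilon>0$ once $N$ exceeds a constant that depends only on $\varepsilon$.}
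\end{table}

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Welfare optimization for every upper-linearizable class.} Upper-linearizability is preserved, with the same coefficient, by every concave, monotone and homogeneous welfare function. This gives a decentralized projection-free algorithm (Theorem~\ref{thm:alg}). For the minimum, its trade-off between regret, communication and LOO calls has the same exponents as that of $\mathtt{DROCULO}$.
\item \textbf{The exact coefficient.} Over down-closed sets, no algorithm with subexponentially many queries exceeds $2\sqrt3-3$ for an inequality-averse welfare function. This holds already for two agents under one cardinality constraint, and it matches the algorithm (Theorem~\ref{thm:opt}).
\item \textbf{A separation without constraints.} With bottleneck feedback, the coefficient over the cube drops from $1/2$ to at most $19/40$ (Theorem~\ref{thm:bottle}). The same bound holds for a single smooth up-concave function (Theorem~\ref{thm:upconcave}). So the guarantee of double greedy does not extend to up-concave functions by any efficient algorithm.
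\end{enumerate}

\noindent\textbf{Technical Novelty}
\begin{enumerate}[leftmargin=*]
\item The constant $2\sqrt3-3$ is due to \citet{aggarwaldu2026}. They attain it for one objective, and they show that no single downward map of the learner's state does better. That obstruction does not bound general algorithms, which can choose among several maps. We distribute hidden versions of their example functions among the agents. One inequality then shows that any gain in average value forces a disagreement between agents that costs at least as much welfare.
\item Lower bounds by the symmetry-gap method use functions that conceal the optimum at every symmetric point. If all agents were of this kind, per-agent feedback would be useless as well, and Theorem~\ref{thm:alg} rules out any bound below $1/2$. We instead construct an explicit two-parameter family of quadratics. Each member conceals the optimum at one prescribed point and is the worst-off member at that point.
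\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} gives the algorithm and the exact coefficients. Section~\ref{sec:bottle} treats bottleneck feedback and up-concave objectives. The remaining proofs are in the appendices.

\section{Related Works}\label{sec:related}

{\bf Decentralized Online DR-Submodular Maximization:}
\citet{zhu2021}, \citet{zhang2023} and \citet{liao2023} studied monotone objectives. \citet{lu2025} covered the upper-linearizable classes of \citet{pedramfar2024}. \citet{wan2026} improved the regret bounds by reductions to decentralized convex optimization, and \citet{lu2026dec} obtained square-root regret with a separation oracle. These works all aggregate the agents by a sum or an average.

\medskip\noindent{\bf Non-Monotone DR-Submodular Maximization:}
Over the cube, $1/2$ is attained by double greedy and its continuous versions \citep{buchbinder2015,niazadeh2020}, and it cannot be improved \citep{feige2011}. Over down-closed sets, \citet{buchbinder2024} reached $0.401$ offline. Upper-linearizations then gave $1/e$ \citep{lu2026dc}, $4/9$ \citep{aggarwallu2026} and $2\sqrt3-3$ \citep{aggarwaldu2026}. The oracle upper bound $0.478$ of \citet{oveis2011} was lowered to $0.47044$ by \citet{aggarwallu2026}. \citet{chen2026} characterized the optimal coefficient $\chi$ for one objective as an infimum over ``balanced tests''. Their comparison inequality uses a distribution over candidate actions, so it does not give one action that serves all agents. Our lower bounds use the symmetry-gap method of \citet{vondrak2013}, with the first-order balance condition of \citet{chen2026}.

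\medskip\noindent{\bf Robust and Up-Concave Maximization:}
Maximizing a minimum of monotone submodular functions goes back to \citet{krause2008}. \citet{chekuri2010} obtain $1-1/e$ for several monotone objectives at once. \citet{wilder2018} and \citet{lee2023} use up-concavity to handle risk-averse and robust monotone objectives. For monotone objectives, the optimal coefficients of up-concave and DR-submodular functions agree \citep{pedramfar2026}. They also agree for non-monotone objectives over general convex sets \citep{mualem2023,pedramfar2024}. We know of no published work that determines the max--min coefficient over down-closed sets in the non-monotone case, or that separates the two classes over the cube.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

There are $N$ agents. In one \emph{communication}, each agent $j$ offers a state vector $\mathbf{r}^j$, and agent $i$ receives $\sum_j a_{ij}\mathbf{r}^j$.

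\begin{assumption}\label{asm:net}
The matrix $A=[a_{ij}]$ is symmetric and doubly stochastic. The graph of its positive entries is connected, with diameter $D$.
\end{assumption}

\begin{assumption}\label{asm:set}
The set $\K\subseteq[0,1]^d$ is convex and compact, and $\|\x\|\le R$ on $\K$.
\end{assumption}

Norms are Euclidean unless marked, and vector inequalities are coordinatewise. The set $\K$ is \emph{down-closed} if $\mathbf0\le\x\le\y\in\K$ implies $\x\in\K$. A function on $[0,1]^d$ is \emph{up-concave} if it is concave on every segment $[\x,\y]$ with $\x\le\y$. A $C^1$ function is \emph{DR-submodular} if $\x\le\y$ implies $\nabla f(\x)\ge\nabla f(\y)$. For $C^2$ functions this means that all Hessian entries are nonpositive. All objectives in this paper are nonnegative.

\begin{definition}\label{def:welfare}
A \emph{welfare function} is a continuous, concave, nondecreasing and positively homogeneous map $\Phi:\R_+^N\to\R_+$ with $\Phi(\one)=1$. Fix $\mathbf s\in\{-1,0,1\}^N$ with exactly $\lfloor N/2\rfloor$ entries of each sign. We call $\Phi$ \emph{inequality-averse} if
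\begin{equation}\label{eq:averse}
\Phi(\one+y\,\mathbf s)\le1-\tfrac4{75}\,y^2\qquad\text{for all }|y|\le1.
\end{equation}
\end{definition}

The main examples are the power means $M_p(\vv)=(\frac1N\sum_jv_j^p)^{1/p}$ with $p\le1$. They give the average at $p=1$, the Nash welfare at $p=0$, and the minimum at $p=-\infty$.

\begin{remark}
For $N\ge2$, every $M_p$ with $p\le4/5$ is inequality-averse. Since $M_p$ increases with $p$, it suffices to take $p=4/5$. The binomial series gives $(1+y)^p+(1-y)^p\le2-p(1-p)y^2$, and $\lfloor N/2\rfloor\ge N/3$. Hence $M_p(\one+y\mathbf s)^p\le1-\frac4{75}y^2$, and $M_p\le M_p^p$ because $M_p\le1$. The mean of the $k\le N/2$ smallest coordinates is also inequality-averse, as it equals $1-|y|$ at $\one+y\mathbf s$.
\end{remark}

A \emph{weight vector} at $\vv$ is a vector $\pi\in\R^N_+$ such that $\Phi(\vv')\le\langle\pi,\vv'\rangle$ for all $\vv'\ge\mathbf0$, with equality at $\vv'=\vv$. By homogeneity, every supergradient of $\Phi$ at $\vv$ is a weight vector. So one exists whenever all entries of $\vv$ are positive. For the minimum, the indicator of a worst-off agent is a weight vector at every $\vv$.

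\subsection{Upper-Linearizable Functions}

Following \citet{pedramfar2024}, a class $\mathcal F$ is \emph{upper-linearizable} if there are a map $h:\K\to\K$, a field $\fg:\mathcal F\times\K\to\R^d$ and constants $\alpha\in(0,1]$, $\beta>0$ with
\begin{equation}\label{eq:ul}
\alpha f(\y)-f(h(\x))\le\beta\langle\fg(f,\x),\y-\x\rangle\qquad(f\in\mathcal F,\ \x,\y\in\K).
\end{equation}
A \emph{linearizable query oracle} returns an unbiased estimate of $\fg(f,\x)$. DR-submodular functions satisfy \eqref{eq:ul} with
\[
\alpha=\alpha_0:=2\sqrt3-3\ \text{ over down-closed sets},\qquad \alpha=1/2\ \text{ over the cube}.
\]
In both cases the oracle needs one gradient query in the cube (Appendix~\ref{apdx:lin}).

\subsection{Problem Formulation}

An adversary fixes objectives $f_{t,j}$ in advance, for rounds $t\in[T]$ and agents $j\in[N]$. Only agent $j$ can query $f_{t,j}$. Write $\f_t=(f_{t,1},\dots,f_{t,N})$. If agent $i$ plays $\hat\x^i_t$ in round $t$, its regret is
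\[
\mathcal R^i_{\alpha}=\alpha\max_{\y\in\K}\sum_{t=1}^T\Phi(\f_t(\y))-\sum_{t=1}^T\Phi(\f_t(\hat\x_t^i)).
\]
For $\Phi=M_1$ this is the regret used by \citet{lu2025}.

To compare coefficients, fix $N$ and $\Phi$. Call an objective \emph{normalized} if its values and gradient norms are at most $1$ on the cube. A coefficient $\alpha$ is \emph{attainable} if, for every $\varepsilon>0$, some algorithm ensures $\E[\mathcal R^i_\alpha]\le\varepsilon T$ on normalized objectives, with $T$ and the number of queries polynomial in $d$. The \emph{optimal coefficient} is the supremum of the attainable ones.

Our lower bounds hold for centralized offline algorithms with exact feedback. A \emph{per-agent query} at $\x\in[0,1]^d$ returns $f_j(\x)$ and $\nabla f_j(\x)$ for all $j$. Let $\OPT=\max_{\y\in\K}\Phi(\f(\y))$.

\begin{definition}\label{def:hard}
A problem is \emph{hard at level $\alpha$} if there is $c_0>0$ with the following property. For infinitely many $d$, there are a known set $\K$ and a distribution over smooth normalized instances, all with the same $\OPT\ge c_0$, on which every randomized algorithm with at most $e^{c_0d}$ queries and output $X\in\K$ has $\E\,\Phi(\f(X))\le\alpha\,\OPT$.
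\end{definition}

Hardness at level $\alpha$ implies that no $\alpha'>\alpha$ is attainable. Indeed, repeat one instance for $T$ rounds and output the action of agent $1$ in a uniformly random round. This shows that $\E[\mathcal R^1_{\alpha'}]\ge(\alpha'-\alpha)c_0T$ unless the network makes more than $e^{c_0d}$ queries.

\subsection{Set Oracles}

The algorithm accesses $\K$ through a deterministic LOO common to all agents. It uses the infeasible projection of \citet{garber2022}, in the following form.

\begin{lemma}[{\citealp[Lemma~1]{liao2023}}]\label{lem:ip}
Given $\x_0\in\K$, $\y_0\in\R^d$ and $\epsilon>0$, a procedure $\mathcal O_{IP}(\x_0,\y_0,\epsilon)$ returns $(\x,\tilde\y)$ such that $\x\in\K$, $\|\x-\tilde\y\|^2\le3\epsilon$, and $\|\tilde\y-\z\|\le\|\y_0-\z\|$ for all $\z\in\K$. With $\varrho=\|\x_0-\y_0\|^2/\epsilon$, it makes at most $\lceil27R^2/\epsilon-2\rceil\max\{1,\varrho(\varrho-1)/4+1\}$ LOO calls.
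\end{lemma}

\section{Main Result for Decentralized Online Welfare Optimization}\label{sec:main}

The map $h$ in \eqref{eq:ul} does not depend on $f$. One action therefore satisfies the inequality for all agents at once, and the inequalities can be combined with any weights.

\begin{lemma}\label{lem:closure}
Let $f_1,\dots,f_N$ satisfy \eqref{eq:ul}, and let $\pi$ be a weight vector at $\f(h(\x))$. Then, for all $\y\in\K$,
\[
\alpha\,\Phi(\f(\y))-\Phi(\f(h(\x)))\le\beta\Big\langle\sum_j\pi_j\,\fg(f_j,\x),\ \y-\x\Big\rangle .
\]
\end{lemma}

\begin{proof}
The left side is at most $\sum_j\pi_j[\alpha f_j(\y)-f_j(h(\x))]$. Apply \eqref{eq:ul} to each term.
\end{proof}

\begin{assumption}\label{asm:fun}
All $f_{t,j}$ belong to one class satisfying \eqref{eq:ul}. Responses of the linearizable query oracle are conditionally unbiased and have norm at most $G$. Each agent observes the exact value of its own objective at the point it plays. A fixed measurable rule assigns to every value vector $\vv$ that can occur a weight vector $\pi(\vv)$ with $\|\pi(\vv)\|_1\le L$.
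\end{assumption}

For the minimum, and for the mean of the $k$ smallest coordinates, $L=1$. For $M_p$ with $p<0$ one can take $L=N^{1/|p|}$. Remark~\ref{rmk:shift} covers all other welfare functions.

\subsection{Algorithm}

Algorithm~\ref{alg} divides the horizon into $M$ consecutive blocks $\mathcal T_1,\dots,\mathcal T_M$ of length $K=T/M\ge D$. In each block, the agents sample the same round using a shared seed. Each agent records its value and one oracle response in that round, and these records are broadcast during the next block. The delay of one block is absorbed by running separate learners on odd and even blocks \citep{weinberger2002}.

A broadcast takes $D$ communications. The state vector has $N$ slots, and agent $j$ starts with the number $1$ and its record in slot $j$, and zeros elsewhere. After $D$ averaging steps with $(I+A)/2$, slot $j$ of every agent holds a positive multiple of that content. Dividing by the first entry recovers the record. These states have dimension $N(d+2)$, compared with $2d$ in $\mathtt{DROCULO}$.

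\begin{algorithm}[ht]
\caption{Decentralized welfare ascent, as run by agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of blocks $M$, step size $\eta$, tolerance $\epsilon$, map $h$, common point $\mathbf c\in\K$
\STATE Set $\x_1=\x_2=\tilde\y_1=\tilde\y_2=\mathbf c$
\FOR{$m=1,\dots,M$}
\STATE Draw $t_m\in\mathcal T_m$ uniformly, using the shared seed
\STATE Play $h(\x_m)$ in every round of $\mathcal T_m$
\STATE In round $t_m$, record $v^i_m=f_{t_m,i}(h(\x_m))$ and an estimate $\oo_m^i$ of $\fg(f_{t_m,i},\x_m)$
\IF{$m\ge2$}
\STATE In the first $D$ rounds of $\mathcal T_m$, broadcast $(v^i_{m-1},\oo^i_{m-1})$
\STATE $\g_{m-1}\gets\sum_j\pi_j(\vv_{m-1})\,\oo^j_{m-1}$
\STATE $(\x_{m+1},\tilde\y_{m+1})\gets\mathcal O_{IP}(\x_{m-1},\ \tilde\y_{m-1}+\eta\g_{m-1},\ \epsilon)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Result and Analysis}

\begin{theorem}\label{thm:alg}
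Under Assumptions~\ref{asm:net}--\ref{asm:fun}, run Algorithm~\ref{alg} with $\eta=R/(LG\sqrt M)$ and $\epsilon=R^2/M$. Then every agent has
\[
\E[\mathcal R^i_\alpha]\le7\beta RLG\,T/\sqrt M,
\]
and it uses at most $DM$ communications and $405M^2$ LOO calls. In particular, $M=\Theta(T^\theta)$ gives regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communications and $O(T^{2\theta})$ LOO calls, for any $\theta\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{apdx:alg}. The theorem applies in particular to the three up-concave classes treated by \citet{lu2025}, with their coefficients unchanged.

\begin{remark}\label{rmk:shift}
For a general welfare function, such as the Nash welfare, weight vectors may be unbounded. For normalized objectives, run the algorithm on $f_{t,j}+\zeta$ with a constant $\zeta>0$. Inequality \eqref{eq:ul} still holds with the same field, since $\alpha\le1$. We may take $L=1+1/\zeta$, because $\zeta\|\pi\|_1\le\Phi(\vv+\zeta\one)\le1+\zeta$. The shift adds at most $T\max_{\vv\in[0,1]^N}[\Phi(\vv+\zeta\one)-\Phi(\vv)]$ to the regret, and this maximum tends to $0$ with $\zeta$. Hence $\alpha$ is attainable for every welfare function whenever $\beta G$ is polynomial in $d$.
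\end{remark}

For DR-submodular objectives, the resulting coefficients cannot be improved.

\begin{theorem}\label{thm:opt}
Let $N\ge2$, and consider DR-submodular objectives with per-agent queries. Let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every inequality-averse $\Phi$, the problem over sets $\{\x\in[0,1]^d:\sum_lx_l\le k\}$ is hard at level $2\sqrt3-3+\varepsilon$. The optimal coefficient over down-closed sets is therefore exactly $2\sqrt3-3$.
\item For every welfare function $\Phi$, the problem over the cube is hard at level $1/2+\varepsilon$. The optimal coefficient over the cube is therefore exactly $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Attainability follows from Theorem~\ref{thm:alg}, Remark~\ref{rmk:shift} and Appendix~\ref{apdx:lin}. The hardness in (ii) is the bound of \citet{feige2011}, with identical agents.

For (i), every agent holds a mixture of three functions that are all close to $1$ at a hidden feasible point. An algorithm that does not find this point effectively chooses two numbers $w,\rho\in[0,1]$. The three functions then have values at most about
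\[
1-w,\qquad2\rho(1-\rho),\qquad w(1-\rho^2).
\]
We choose the mixtures so that the resulting value vector has the form $\bar\jmath\,\one+\Delta\,\mathbf s$, and we prove that $\bar\jmath\le\alpha_0+\Delta^2/9$. The average $\bar\jmath$ can exceed $\alpha_0$. However, \eqref{eq:averse} charges at least $\Delta^2/9$ for the disagreement $\Delta$. Appendix~\ref{apdx:opt} gives the full proof.
\end{proof}

\section{Extension to Bottleneck Feedback and Up-Concave Optimization}\label{sec:bottle}

\subsection{Bottleneck Feedback}

Let $\Phi$ be the minimum. Lemma~\ref{lem:closure} selects the agent that is worst off at the action $h(\x)$. It then uses gradients of that agent at other points, where the agent may be well off. Such gradients are unavailable if one can observe only the minimum itself.

A \emph{bottleneck query} at $\x\in[0,1]^d$ returns $\min_jf_j(\x)$, the indices attaining it, and the gradients of those agents at $\x$.

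\begin{theorem}\label{thm:bottle}
For every $\varepsilon>0$ there is $N_0$ such that the following holds for all $N\ge N_0$. With bottleneck queries, maximizing the minimum of $N$ DR-submodular functions is hard at level $19/40+\varepsilon$ over the cube. It is hard at level $25/64+\varepsilon$ over down-closed sets.
\end{theorem}

Both bounds are strictly below the corresponding coefficients of Theorem~\ref{thm:opt}. The same objectives prove both. At any point that an algorithm can find, the worst-off agents reveal nothing about the optimum, although other agents do. The proof is in Appendix~\ref{apdx:bottle}.

\subsection{Up-Concave Optimization over the Cube}

A smoothed minimum of these objectives is a single up-concave function, and it is just as hard to maximize.

\begin{theorem}\label{thm:upconcave}
For every $\varepsilon>0$, maximizing one nonnegative, infinitely differentiable up-concave function over $[0,1]^d$ with exact value and gradient queries is hard at level $19/40+\varepsilon$.
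\end{theorem}

The proof is in Appendix~\ref{apdx:upconcave}. Together with Theorem~\ref{thm:alg}, it shows that up-concave functions on the cube have no upper-linearization with $\alpha>19/40$ whose oracle makes polynomially many queries and has $\beta G$ polynomial in $d$. DR-submodular functions have one with $\alpha=1/2$.

\section{Conclusions}

A network can optimize the utility of its worst-off agent with the coefficient of any upper-linearization, at the rates known for the average. For DR-submodular agents and inequality-averse welfare, the optimal coefficient is $2\sqrt3-3$ over down-closed sets and $1/2$ over the cube. Treating the minimum as one up-concave function loses a constant in both settings.

Three questions remain. We do not determine the down-closed coefficient for $M_p$ with $4/5<p<1$. We do not expect the bounds of Section~\ref{sec:bottle} to be tight. Finally, Theorem~\ref{thm:bottle} uses a large constant number of agents, and we do not know whether bottleneck feedback already loses with two.

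\appendix

\section{DR-Submodular Functions are Linearizable}\label{apdx:lin}

\subsection{Down-closed sets}

We use the following result as a black box. Its gradient query may lie outside $\K$.

\begin{lemma}[{\citealp[Theorem~4.2 and Lemma~5.2]{aggarwaldu2026}}]
Let $b=\sqrt3/2$. Apply coordinatewise the map $h(r)=1-e^{-r}$ for $r\le1-b$ and $h(r)=r/(b+r)$ for $r>1-b$, so that $\mathbf0\le h(\x)\le\x$. There is a field $\fg$ such that every nonnegative $C^1$ DR-submodular function on $[0,1]^d$ satisfies \eqref{eq:ul} for all $\x,\y\in[0,1]^d$, with $\alpha=\beta=\alpha_0$. The field has an unbiased estimate from at most one gradient query. If gradient responses have norm at most $1$, the norm of the estimate is bounded by a polynomial in $d$.
\end{lemma}

\subsection{The cube}

The next lemma is the double-greedy analysis of \citet{buchbinder2015} written as a linearization, using secant slopes as in \citet{aggarwallu2026}. We prove it to keep the paper self-contained.

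\begin{lemma}
Nonnegative $C^1$ DR-submodular functions on $\K=[0,1]^d$ satisfy \eqref{eq:ul} with $h(\x)=\frac14\one+\frac12\x$ and $\alpha=\beta=\frac12$. If gradient responses have norm at most $1$, one query gives an unbiased estimate of the field with norm at most $d$.
\end{lemma}

\begin{proof}
Let $\mathbf p=h(\x)$ and fix a coordinate $l$. For $\z\in\{\mathbf0,\y,\one\}$ define
\[
\phi_\z(r)=f(p_1,\dots,p_{l-1},r,z_{l+1},\dots,z_d).
\]
These functions are concave, and $\phi_\one'\le\phi_\y'\le\phi_{\mathbf0}'$. Put
\[
A_l=\frac{\phi_{\mathbf0}(p_l)-\phi_{\mathbf0}(0)}{p_l},\qquad B_l=\frac{\phi_\one(p_l)-\phi_\one(1)}{1-p_l},\qquad \fg_l=(1-p_l)A_l-p_lB_l .
\]
None of them depends on $\y$. Concavity gives $-B_l\le\phi_\y'(p_l)\le A_l$. Since $y_l-p_l=y_l(1-p_l)-(1-y_l)p_l$,
\begin{align*}
\phi_\y(y_l)-\phi_\y(p_l)&\le y_l(1-p_l)A_l+(1-y_l)p_lB_l\\
&=\tfrac12\big[p_lA_l+(1-p_l)B_l\big]+(y_l-x_l)\fg_l-\tfrac12\big(x_l-\tfrac12\big)^2(A_l+B_l).
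\end{align*}
Drop the last term, as $A_l+B_l\ge0$, and sum over $l$. The three sums of differences telescope:
\[
f(\y)-f(\mathbf p)\le\tfrac12\big[2f(\mathbf p)-f(\mathbf0)-f(\one)\big]+\langle\fg,\y-\x\rangle .
\]
This gives \eqref{eq:ul}, because $f\ge0$. Both $A_l$ and $-B_l$ are averages of $\partial_lf$ over a segment, so $\fg_l$ is the mean of $\partial_lf$ at a random point. To estimate $\fg$, draw $l$ uniformly, draw that point, and return $d\,\partial_lf$ in coordinate $l$ and zero elsewhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{apdx:alg}

All agents receive the same records and apply the same deterministic updates, so they hold the same iterates. For the analysis, extend the update to define $\g_M$ and $\tilde\y_{M+2}$. Note that $\|\g_m\|\le LG$.

\medskip\noindent{\bf Regret.} Let $\y$ maximize $\sum_t\Phi(\f_t(\y))$ over $\K$. By Lemma~\ref{lem:ip}, $\|\tilde\y_{m+2}-\y\|\le\|\tilde\y_m+\eta\g_m-\y\|$ and $\|\x_m-\tilde\y_m\|\le\sqrt{3\epsilon}$. Hence
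\[
\langle\g_m,\y-\x_m\rangle\le\frac{\|\tilde\y_m-\y\|^2-\|\tilde\y_{m+2}-\y\|^2}{2\eta}+\frac{\eta L^2G^2}2+LG\sqrt{3\epsilon}.
\]
The first term telescopes separately over odd and even $m$. With the chosen parameters,
\[
\sum_{m=1}^M\langle\g_m,\y-\x_m\rangle\le\big(4+\tfrac12+\sqrt3\big)RLG\sqrt M\le7RLG\sqrt M .
\]
Condition on the history before block $m$, which determines $\x_m$, and on $t_m$. The weights $\pi(\vv_m)$ are then fixed, and $\g_m$ has mean $\sum_j\pi_j(\vv_m)\fg(f_{t_m,j},\x_m)$. The round $t_m$ is uniform in $\mathcal T_m$ and independent of the history. So Lemma~\ref{lem:closure} gives
\[
\E\sum_{t\in\mathcal T_m}\big[\alpha\Phi(\f_t(\y))-\Phi(\f_t(h(\x_m)))\big]\le K\beta\,\E\langle\g_m,\y-\x_m\rangle .
\]
Summing over $m$ and using $K=T/M$ proves the regret bound.

\medskip\noindent{\bf Communication and LOO calls.} Each block uses at most $D$ communications. Each call to $\mathcal O_{IP}$ has $\varrho\le(\sqrt3+1)^2\le8$, since $\eta LG=\sqrt\epsilon$. By Lemma~\ref{lem:ip} it makes at most $27M\cdot15=405M$ LOO calls. \qed

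\section{Auxiliary Lemmas for the Lower Bounds}\label{apdx:aux}

A \emph{layout} consists of a public partition of the $d$ coordinates into blocks, and sets $S_1,\dots,S_n$, each contained in one block. The number $n$ and the fractions $\nu_k=|S_k|/d>0$ do not depend on $d$. The sets are hidden by permuting each block uniformly at random.

For $\x\in[0,1]^d$, let $\xi_k(\x)$ be the mean of $\x$ over $S_k$. Let $\bar\xi_k(\x)$ be its mean over the block containing $S_k$, and let $\bar x$ be the mean of all coordinates. Only $\xi$ depends on the hidden sets. In both of our layouts, $\bar\xi=\Pi\xi$ for a nonnegative matrix $\Pi$ with unit row sums and $\Pi^2=\Pi$. We call $\{\xi\in[0,1]^n:\xi=\Pi\xi\}$ the \emph{diagonal}.

A \emph{test} is a polynomial $J$ that is nonnegative on $[0,1]^n$ and has nonpositive Hessian entries there. It is \emph{balanced} at a diagonal point $z$ if $\nabla J(z)=\nabla(J\circ\Pi)(z)$. The next lemma is a version of the smoothing step of \citet{vondrak2013} that also applies when $J$ is balanced at only one point.

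\begin{lemma}\label{lem:flat}
Fix a layout, $\zeta\in(0,1)$, and a family of tests whose second derivatives are uniformly bounded. There is $r\in(0,1)$ with the following property. Let $J$ be in the family, and suppose that either
\begin{enumerate}[label=(\alph*),nosep]
\item $J$ is balanced at every diagonal point, and $\delta(\xi)=\|\xi-\Pi\xi\|$; or
\item $J$ is balanced at a diagonal point $z$, and $\delta(\xi)=\|\xi-z\|$.
\end{enumerate}
Then there is a smooth $\tilde J\ge0$ with $|\tilde J-J|\le\zeta$, which equals $J$ on the diagonal and equals $J\circ\Pi$ where $\delta\le r$. Moreover,
\begin{equation}\label{eq:lift}
f_J(\x)=\tilde J(\xi(\x))+\zeta(1-\bar x^2)
\end{equation}
is DR-submodular for every $d$ and every choice of the hidden sets.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on the layout and the family. Let $\Gamma=J-J\circ\Pi$. Both $\Gamma$ and $\nabla\Gamma$ vanish at $\Pi\xi$ in case (a), and at $z$ in case (b). Taylor's theorem gives $|\Gamma|\le C\delta^2$ and $\|\nabla\Gamma\|\le C\delta$.

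Fix a smooth $\vartheta:\R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\Lambda\ge1$, set $r=e^{-2\Lambda}$ and
\[
\varphi=\vartheta\big((\ln\delta)/\Lambda\big),\qquad\tilde J=\varphi J+(1-\varphi)\,J\circ\Pi,
\]
with $\varphi=0$ where $\delta=0$. Then $\tilde J$ is smooth and nonnegative, and the two stated equalities hold. Also $|\tilde J-J|=(1-\varphi)|\Gamma|\le Ce^{-2\Lambda}$.

Since $\delta$ is the norm of an affine map, $\|\nabla\varphi\|\le C/(\Lambda\delta)$ and $\|\nabla^2\varphi\|\le C/(\Lambda\delta^2)$. Now
\[
\nabla^2\tilde J=\varphi\nabla^2J+(1-\varphi)\nabla^2(J\circ\Pi)+\nabla\varphi\nabla\Gamma^\top+\nabla\Gamma\nabla\varphi^\top+\Gamma\nabla^2\varphi .
\]
The first two terms are entrywise nonpositive, because $\Pi\ge0$. The entries of the other terms are at most $C/\Lambda$. So every Hessian entry of $f_J$ is at most
\[
d^{-2}\Big[\frac C\Lambda\Big(\sum_k\nu_k^{-1}\Big)^2-2\zeta\Big].
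\]
A sufficiently large $\Lambda$ gives all the claims.
\end{proof}

The \emph{reference} of $f_J$ is $f^0_J(\x)=J(\bar\xi(\x))+\zeta(1-\bar x^2)$, which does not depend on the hidden sets. The values of $f_J$ are bounded independently of $d$, and its partial derivatives are $O(1/d)$. Dividing all objectives by one constant therefore normalizes them without changing any ratio. We leave this division implicit.

For a constant $\tau>0$, call $\x$ \emph{typical} if $\|\xi(\x)-\bar\xi(\x)\|<\tau$.

\begin{lemma}\label{lem:hide}
Suppose that, at typical points, an oracle agrees with a reference oracle that does not depend on the hidden sets. Then there is $c_0>0$ such that every algorithm with at most $e^{c_0d}$ queries outputs a typical point with probability $1-o(1)$ as $d\to\infty$.
\end{lemma}

\begin{proof}
By the inequality of \citet{hoeffding1963} for sampling without replacement, a fixed point is atypical with probability at most $2ne^{-2c_0d}$, where $c_0=\tau^2\min_k\nu_k/n$. Fix the algorithm's randomness and run it with the reference oracle. Its queries and its output do not depend on the hidden sets. They are thus all typical except with probability $2n(e^{c_0d}+1)e^{-2c_0d}=o(1)$. When they are all typical, the run with the true oracle is identical.
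\end{proof}

Our feasible sets are invariant under permutations within blocks, so $\OPT$ does not depend on the hidden sets. To prove hardness it therefore suffices to do three things: verify the hypothesis of Lemma~\ref{lem:hide}, bound the welfare at typical feasible points, and exhibit a feasible point with welfare close to $1$.

\section{Proof of Theorem~\ref{thm:opt}}\label{apdx:opt}

\subsection{The welfare inequality}

Let $c_1=\frac13$, $c_3=\frac2{3\sqrt3}$ and $c_2=\frac23-c_3$. Assign to agent $i$ the coefficients
\begin{equation}\label{eq:mix}
\big(c_1-\tfrac{s_i}3,\ \ c_2,\ \ c_3+\tfrac{s_i}3\big),
\end{equation}
where $\mathbf s$ is the vector in Definition~\ref{def:welfare}. They sum to one, and they are nonnegative because $\frac13<c_3<\frac23$.

\begin{lemma}\label{lem:welfare}
For $w,\rho\in[0,1]$, let $(j_1,j_2,j_3)=(1-w,\ 2\rho(1-\rho),\ w(1-\rho^2))$. Let $v_i$ be the combination of $j_1,j_2,j_3$ with coefficients \eqref{eq:mix}. Then $\Phi(\vv)\le\alpha_0$ for every inequality-averse $\Phi$.
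\end{lemma}

\begin{proof}
Replacing $\rho>\frac12$ by $1-\rho$ does not decrease $j_1$, $j_2$ or $j_3$. So assume $\rho\le\frac12$. We have $\vv=\bar\jmath\,\one+\Delta\mathbf s$, where
\[
\bar\jmath=c_1j_1+c_2j_2+c_3j_3,\qquad\Delta=(j_3-j_1)/3 .
\]
Put $\rho_0=(\sqrt3-1)/2$ and $w_0=4-2\sqrt3$. At $(w_0,\rho_0)$, all of $j_1,j_2,j_3$ equal $\alpha_0$. These constants satisfy
\[
c_1=(1-\rho_0^2)c_3,\qquad c_2=2\rho_0c_3,\qquad w_0+4\rho_0=2,\qquad w_0(2-\rho_0^2)=1 .
\]
Write $z=\rho-\rho_0$ and $H=\rho^2-\rho_0^2=2\rho_0z+z^2$. Then $j_2=\alpha_0+w_0z-2z^2$, and so
\[
\bar\jmath-\alpha_0=c_3\big[-wH+2\rho_0(w_0z-2z^2)\big]=-c_3\big[(w-w_0)H+2z^2\big].
\]
Also $3\Delta=w(2-\rho^2)-1=(w-w_0)(2-\rho^2)-w_0H$. Eliminating $w-w_0$ gives
\[
\bar\jmath-\alpha_0=-c_3\left[\frac{3\Delta H+w_0H^2}{2-\rho^2}+2z^2\right].
\]
For $\rho\le\frac12$ we have $(\rho+\rho_0)/(2-\rho^2)\le2\sqrt3/7<\frac12$, so $|H|/(2-\rho^2)\le|z|/2$. Therefore
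\begin{equation}\label{eq:gain}
\bar\jmath-\alpha_0\le c_3\big[\tfrac32|\Delta||z|-2z^2\big]\le\tfrac9{32}c_3\Delta^2=\tfrac{\sqrt3}{16}\Delta^2\le\tfrac19\Delta^2 .
\end{equation}
Since $|\Delta|\le\frac13$, this gives $\bar\jmath\le\alpha_0+\frac1{81}<\frac{12}{25}$.

Because $\vv\ge\mathbf0$, we have $|\Delta|\le\bar\jmath$. If $\bar\jmath=0$, then $\vv=\mathbf0$. Otherwise homogeneity, \eqref{eq:averse} and \eqref{eq:gain} give
\[
\Phi(\vv)\le\bar\jmath-\frac{4\Delta^2}{75\,\bar\jmath}\le\bar\jmath-\frac{\Delta^2}9\le\alpha_0 .\qedhere
\]
\end{proof}

\subsection{The instance}

Fix a small rational $\nu>0$. Use three blocks with $|B_2|=|B_3|=\nu^2|B_1|$. Mark hidden fractions $\nu$, $1-\nu$ and $\frac12$ of $B_1$, $B_2$ and $B_3$, respectively. Let $a_k$ and $b_k$ be the means of $\x$ over the marked and unmarked parts of $B_k$, and let $m_k$ be the mean over $B_k$. Thus $\xi=(a_1,b_1,a_2,b_2,a_3,b_3)$, and $\Pi$ replaces both $a_k$ and $b_k$ by $m_k$.

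In this layout, a test is balanced exactly when each pair $(\partial_{a_k}J,\partial_{b_k}J)$ is proportional to the sizes of the two parts of $B_k$. Define
\begin{gather*}
J_1=a_1(1-b_2)+\frac{1-\nu}\nu\,b_1(1-a_2),\qquad J_2=a_3(1-b_3)+b_3(1-a_3),\\
J_3=\big((1-\nu)a_2+\nu b_2\big)(1-a_3b_3).
\end{gather*}
These are symmetrized forms of the functions in \citet[Theorem~3.4]{aggarwaldu2026}. Each is nonnegative, with nonpositive Hessian entries.

On the diagonal, the derivative pairs of $J_1$ are proportional to $(\nu,1-\nu)$ in $B_1$ and to $(1-\nu,\nu)$ in $B_2$. The functions $J_2$ and $J_3$ are symmetric in $a_3,b_3$, and $J_3$ depends on $B_2$ only through $m_2$. So all three are balanced at every diagonal point. Their diagonal values are
\[
\frac{m_1}\nu(1-m_2),\qquad2m_3(1-m_3),\qquad m_2(1-m_3^2).
\]

For part (i), let $J^{(i)}$ be the combination of $J_1,J_2,J_3$ with coefficients \eqref{eq:mix}. Give agent $i$ the objective $f_{J^{(i)}}$ from Lemma~\ref{lem:flat}(a), and take $\tau=r$. Each objective equals its reference on a neighborhood of every typical point. Hence Lemma~\ref{lem:hide} applies to per-agent queries. Let
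\[
\K=\Big\{\x\in[0,1]^d:\ \sum_lx_l\le(\nu+2\nu^2)|B_1|\Big\}.
\]

The indicator of the marked coordinates is feasible. There $J_1=J_2=1$ and $J_3=1-\nu$, so $\OPT\ge1-\nu-\zeta$.

Every feasible point has $m_1/\nu\le1+2\nu$. At a typical feasible point, the value vector is therefore at most $\vv+(2\nu+\zeta)\one$. Here $\vv\in[0,1]^N$ is the vector of Lemma~\ref{lem:welfare} with $w=m_2$ and $\rho=m_3$. The function $\Phi$ is monotone, and it is uniformly continuous on compact sets. So the welfare at these points exceeds $\alpha_0$ by at most a quantity that tends to $0$ with $\nu$ and $\zeta$. Choosing $\nu,\zeta$ small and then $d$ large proves (i).

For part (ii), give every agent $f_{J_2}$ and take $\K=[0,1]^d$. Then $\OPT\ge1-\zeta$, while typical points have welfare at most $\frac12+\zeta$. \qed

\section{Proof of Theorem~\ref{thm:bottle}}\label{apdx:bottle}

Use two blocks $B_1,B_2$ of equal size, each with a hidden subset of relative size $\nu$. Let $a,b$ be the means of $\x$ over $B_1,B_2$, and let $a',b'$ be its means over the two hidden subsets. Thus $\xi=(a,a',b,b')$ and $\Pi\xi=(a,a,b,b)$. We work in the coordinates
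\[
(U,W,V,Z)=(1-a,\ 1-a',\ b,\ b').
\]
The diagonal is $\{W=U,\ Z=V\}$, and balance means $\partial_WJ=\partial_ZJ=0$. For $\omega=(u,v)$, write $J[\omega]$ for the value of $J$ at the diagonal point $z_\omega=(u,u,v,v)$.

\subsection{A family of quadratics}

\begin{lemma}\label{lem:family}
There are quadratic tests $Q_\omega$, for $\omega\in[0,1]^2$, with uniformly bounded coefficients and the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $Q_\omega=1$ at $(U,W,V,Z)=(0,1,0,1)$.
\item $Q_\omega$ is balanced at $z_\omega$.
\item $\psi(\omega):=Q_\omega[\omega]\le Q_{\omega'}[\omega]$ for all $\omega'\in[0,1]^2$.
\item $\psi\le19/40$ everywhere, and $\psi(u,0)\le25/64$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=u+v$, and define
\[
q(u,v)=\tfrac14+\tfrac34\sigma-u^2-v^2-\tfrac12uv,\qquad c(u,v)=(1-u)(1-v).
\]
Then $c-q=(\frac34-\sigma)(1-\sigma)-\frac12uv$. Let
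\[
\Omega=\big\{\omega\in[0,1]^2:\ \sigma\le\tfrac34,\ \ uv\le2(\tfrac34-\sigma)(1-\sigma)\big\}.
\]
We have $q\le c$ on $\Omega$, and $q\ge c$ at all other points with $\sigma\le1$.

For $\omega\notin\Omega$, take $Q_\omega=c(U,V)=a(1-b)$. This is a test that satisfies (i) and (ii).

Now let $\omega=(u,v)\in\Omega$. Assume $v\le u$; the other half is obtained by exchanging $(U,W,u)$ with $(V,Z,v)$. Put $\bar u=1-u$ and
\[
q_u=\tfrac34-2u-\tfrac v2,\qquad q_v=\tfrac34-2v-\tfrac u2,\qquad P=\tfrac14+u^2+v^2+\tfrac12uv .
\]
The tangent plane of $q$ at $\omega$ is $P+q_uU+q_vV$. For parameters $\kappa,\mu\in[0,1]$ to be chosen, set
\begin{equation}\label{eq:Q}
Q_\omega=P+q_uU+q_vV+(W-u)\big[\kappa(Z-v)-\mu(U-u)\big].
\end{equation}
Property (ii) is immediate. In the original coordinates, the quadratic part is $-\kappa a'b'-\mu aa'$. In the exchanged half it is $-\kappa a'b'-\mu bb'$. So the Hessian entries are nonpositive.

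Property (i) is the equation
\begin{equation}\label{eq:peak}
P+\bar u\big[\kappa(1-v)+\mu u\big]=1 .
\end{equation}
On the diagonal,
\begin{equation}\label{eq:diff}
Q_\omega[(U,V)]-q(U,V)=(1-\mu)(U-u)^2+(\kappa+\tfrac12)(U-u)(V-v)+(V-v)^2 .
\end{equation}
This is nonnegative provided that
\begin{equation}\label{eq:psd}
(\kappa+\tfrac12)^2\le4(1-\mu).
\end{equation}

The polynomial \eqref{eq:Q} is affine in each variable, so its nonnegativity need only be checked at vertices. It is nonincreasing in $Z$ when $W=0$, and nondecreasing in $Z$ when $W=1$. This leaves four vertices with $V=0$. Using \eqref{eq:peak}, \eqref{eq:diff} and $q(1,0)=0$, their values are
\begin{align*}
X_1&=Q_\omega(0,0,0,1)=\big[(u-\tfrac12)^2+v^2+\tfrac12uv\big]/\bar u,\\
X_2&=Q_\omega(1,0,0,1)=X_1+q_u+\mu u=1+q_u-\kappa(1-v),\\
X_3&=Q_\omega(0,1,0,0)=1-\kappa\bar u,\\
X_4&=Q_\omega(1,1,0,0)=(1-\mu)\bar u^2-(\kappa+\tfrac12)\bar uv+v^2 .
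\end{align*}
Changing $V$ to $1$ adds $q_v$. Clearly $X_1,X_3\ge0$, and \eqref{eq:psd} gives $X_4\ge0$. It remains to choose $\kappa,\mu$ so that \eqref{eq:peak}, \eqref{eq:psd} and $X_2\ge0$ hold, and then to treat the points with $q_v<0$.

\medskip\noindent\emph{Case 1: $u\ge\frac12$.} Here $v\le\frac34-u\le\frac14$, so $q_v\ge\frac32u-\frac34\ge0$. Put $y=\frac54-2u\in[-\frac14,\frac14]$, and choose
\[
\kappa=\frac{1+q_u}{1-v}=\frac12+\frac y{1-v}\in\Big[\frac16,\frac56\Big].
\]
Then $X_2=0$. Define $\mu$ by \eqref{eq:peak}. Expanding gives
\[
u\bar u\,(1-\mu)=1-\tfrac{11}4u+2u^2+v(\sigma-\tfrac12)=\tfrac1{16}(1+2y+8y^2)+v(\sigma-\tfrac12).
\]
The right side is positive and at most $\frac18+\frac1{16}\le u\bar u$. Hence $\mu\in[0,1]$. Since $u\bar u\le\frac14$ and $\sigma-\frac12\ge v$,
\[
4(1-\mu)\ge1+2y+8y^2+16v^2\ge1+2y+3|y|v+2y^2\ge\Big(1+\frac y{1-v}\Big)^2 .
\]
The last step uses $1-v\ge\frac34$. This is \eqref{eq:psd}.

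\medskip\noindent\emph{Case 2: $u<\frac12$.} Choose $\mu=\frac12$ and define $\kappa$ by \eqref{eq:peak}. Then
\[
\bar u(1-v)\kappa=\tfrac34-\tfrac12u-\tfrac12u^2-v^2-\tfrac12uv\ge\tfrac34-\sigma\ge0 .
\]
With $y=u-v\ge0$, we also have
\[
\bar u(1-v)(0.9-\kappa)=(0.15-1.3v+2.9v^2)+(2.4v-0.4)\,y+0.5\,y^2 .
\]
For $v\ge\frac16$ this is positive, because the first bracket has discriminant $1.69-1.74<0$. For $v<\frac16$, minimizing over $y$ leaves $0.07-0.34v+0.02v^2>0$. Hence $\kappa\le0.9$, and \eqref{eq:psd} follows from $1.4^2<2$. Since $v\le u<\bar u$,
\[
X_2\ge\frac{uv}{2\bar u}+\frac34-\frac{3u}2-\frac v2=\Big(\frac12-u\Big)\Big(\frac32-\frac v{\bar u}\Big)\ge0 .
\]

Suppose now that $q_v<0$. This means $v>\frac12-\frac\sigma3\ge\frac14$. If $\sigma\ge\frac58$, then $\frac14<v\le\frac\sigma2$ gives
\[
uv>\tfrac14(\sigma-\tfrac14)\ge\tfrac3{32}\ge2(\tfrac34-\sigma)(1-\sigma),
\]
which contradicts $\omega\in\Omega$. So $\sigma<\frac58$. It follows that $\frac7{24}<v<\frac5{16}$, that $u<\frac13$, and that $q_v=\frac34-\frac32v-\frac\sigma2\ge-\frac1{32}$.

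In this range $X_1\ge v^2>\frac1{16}$, $X_2\ge\frac16$ and $X_3\ge\frac1{10}$. Moreover $0.7\bar u-v=0.7(1-\sigma)-0.3v\ge0.168$, so
\[
X_4\ge(0.7\bar u-v)^2+0.01\,\bar u^2\ge0.028+0.004>\tfrac1{32}.
\]
All four values remain nonnegative after adding $q_v$. Thus $Q_\omega$ is a test in both cases.

\medskip\noindent\emph{Properties (iii) and (iv).} By construction, $\psi=q$ on $\Omega$ and $\psi=c$ elsewhere. Thus $\psi=\min\{q,c\}$ where $\sigma\le1$. On the diagonal, every $Q_{\omega'}$ either equals $c$ or dominates $q$. This proves (iii) at points with $\sigma\le1$.

Let $u+v>1$. Property (iii) is trivial for $\omega'\notin\Omega$, so let $\omega'\in\Omega$. The function $U\mapsto Q_{\omega'}[(U,v)]$ is concave. It is nonnegative at $U=1$, and it is at least $q(1-v,v)=\frac32v(1-v)$ at $U=1-v$. Interpolating gives $Q_{\omega'}[(u,v)]\ge\frac32(1-u)(1-v)\ge c(u,v)$. This completes (iii).

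The concave function $q$ has maximum $q(\frac3{10},\frac3{10})=\frac{19}{40}$, and $\max_uq(u,0)=q(\frac38,0)=\frac{25}{64}$. Where $\sigma\ge1$, we have $c\le\frac14$. This proves (iv).
\end{proof}

\subsection{The instance}\label{apdx:instance}

Let $C$ be a common Lipschitz constant for the polynomials $Q_\omega$ and for their restrictions $Q_\omega[\cdot]$. By property (iii), $\psi=\min_\omega Q_\omega[\cdot]$ is also $C$-Lipschitz.

We first make the minimizer in (iii) unique. For $\zeta\in(0,1)$, define
\[
J_\omega=Q_\omega+\zeta\big(2-\|(U,V)\|^2+\|(U,V)-\omega\|^2\big).
\]
The added term is nonnegative and affine, and it does not involve $W$ or $Z$. So $J_\omega$ is a test balanced at $z_\omega$. Apply Lemma~\ref{lem:flat}(b) to this family to obtain one radius $r$, and put $\gamma=\zeta r^2/16$.

Next choose $\iota>0$ with $2C\iota+\zeta\iota^2\le2\gamma$, and a finite $\iota$-net $\mathcal N$ of $[0,1]^2$. There is one agent for each $\omega\in\mathcal N$, with objective $f_\omega=f_{J_\omega}$ and reference $f^0_\omega$. Set $N_0=|\mathcal N|$, and duplicate agents if $N>N_0$.

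The finitely many functions $\tilde J_\omega$ are uniformly continuous and equal $J_\omega$ on the diagonal. We can therefore fix $\tau\le r/4$, independently of $d$, such that
\begin{equation}\label{eq:close}
|f_\omega(\x)-f^0_\omega(\x)|\le\gamma\qquad\text{for all typical }\x\text{ and all }\omega\in\mathcal N .
\end{equation}

\medskip\noindent{\bf The answers reveal nothing.} Fix a typical $\x$, and let $\omega_\x=(1-a,b)$. Put
\[
\ell=\psi(\omega_\x)+\zeta(2-\|\omega_\x\|^2)+\zeta(1-\bar x^2).
\]
By property (iii) and the Lipschitz bounds,
\begin{equation}\label{eq:sandwich}
\zeta\|\omega-\omega_\x\|^2\le f^0_\omega(\x)-\ell\le2C\|\omega-\omega_\x\|+\zeta\|\omega-\omega_\x\|^2 .
\end{equation}
Call an agent $\omega$ \emph{near} if $\|\omega-\omega_\x\|<r/2$, and \emph{far} otherwise.
\begin{itemize}
\item For a near agent, the distance from $\xi(\x)$ to $z_\omega$ is less than $\tau+r/\sqrt2<r$. Hence $f_\omega=f_\omega^0$ on a neighborhood of $\x$.
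\item For a far agent, \eqref{eq:sandwich} gives $f^0_\omega(\x)\ge\ell+4\gamma$. Then \eqref{eq:close} gives $f_\omega(\x)\ge\ell+3\gamma$.
\item The net point closest to $\omega_\x$ has $f_\omega^0(\x)\le\ell+2\gamma$ by \eqref{eq:sandwich}. In particular, it is near.
\end{itemize}
So every far agent exceeds the minimum by at least $\gamma$, in both the true and the reference instance. The bottleneck answers at $\x$ are therefore identical in the two instances, and Lemma~\ref{lem:hide} applies. We also obtain
\begin{equation}\label{eq:typ}
\min_\omega f_\omega(\x)\le\ell+2\gamma\le\psi(\omega_\x)+4\zeta .
\end{equation}

\medskip\noindent{\bf The gap.} Let $\x^*$ be the indicator of the non-hidden part of $B_1$ together with the hidden part of $B_2$. It has $(U,W,V,Z)=(\nu,1,\nu,1)$. By property (i), every agent has $f_\omega(\x^*)\ge1-2C\nu-\zeta$.

Over the cube, \eqref{eq:typ} and property (iv) bound the minimum at typical points by $\frac{19}{40}+4\zeta$. The down-closed set $\{\x\in[0,1]^d:b\le\nu\}$ also contains $\x^*$. Its typical points have minimum at most $\frac{25}{64}+C\nu+4\zeta$. Choosing $\nu,\zeta$ small and then $d$ large proves both claims. \qed

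\section{Proof of Theorem~\ref{thm:upconcave}}\label{apdx:upconcave}

Use the instance of Appendix~\ref{apdx:instance}. Let $Y$ be a random vector with an infinitely differentiable density supported in $[0,\gamma/2]^{\mathcal N}$. Define
\[
\Psi(\vv)=\E\min_\omega(v_\omega+Y_\omega),\qquad F(\x)=\Psi(\f(\x)),\qquad F^0(\x)=\Psi(\f^0(\x)).
\]
The function $\Psi$ is infinitely differentiable, concave and nondecreasing. It lies between $\min_\omega v_\omega$ and $\min_\omega v_\omega+\gamma/2$. Each $f_\omega$ is concave along nonnegative directions, so $F$ is nonnegative, infinitely differentiable and up-concave. Its gradient is a convex combination of the agents' gradients, so it is normalized after division by a constant.

Fix a typical $\x$. On a neighborhood of $\x$, the near agents equal their references. On a possibly smaller neighborhood, every far agent exceeds the minimum by more than $\gamma/2$ in both instances. There a far agent cannot attain the minimum inside $\Psi$, for any value of $Y$. Hence $F=F^0$ near $\x$, and Lemma~\ref{lem:hide} applies to value and gradient queries of $F$.

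By \eqref{eq:typ}, $F\le\frac{19}{40}+5\zeta$ at typical points, while $F(\x^*)\ge1-2C\nu-\zeta$. Choosing $\nu,\zeta$ small and then $d$ large completes the proof. \qed

\end{document}
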